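\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Dp}{D^{+}_{t+,x}}

\begin{document}
\title{Stochastic Verification Theorems of Forward-Backward Controlled Systems for Irregular Viscosity Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study forward-backward controlled systems whose data are continuous in time and Lipschitz in the other variables. The known viscosity verification theorem requires the solution of the H-J-B equation to be semiconcave in space and one-sidedly Lipschitz in time. For compact control sets we prove two kinds of improvement. First, both conditions can be omitted if the times at which the super-differential along the candidate trajectory is empty form, almost surely, a null set for the Hausdorff gauge $\sqrt{h\log\log(1/h)}$. We find the corresponding gauge for every one-sided modulus between Lipschitz continuity and semiconcavity, and show that it is sharp. Second, with no extra condition on these times, the time condition can be omitted if the candidate has uniformly nondegenerate diffusion, and both conditions can be omitted if the diffusion matrix is uncontrolled. Feedback controls are also treated.
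\end{abstract}

\section{Introduction}

The BSDEs of Pardoux and Peng \cite{PP} describe recursive costs, and the value function of the resulting control problem is a viscosity solution of a Hamilton-Jacobi-Bellman (H-J-B) equation \cite{P92,BL}. A verification theorem uses this solution to recognize an optimal control. For forward systems, Zhou, Yong and Li \cite{ZYL} stated such a theorem in terms of super-differentials. Gozzi, \'Swi\k{e}ch and Zhou \cite{GSZ} corrected it, adding two regularity conditions in their erratum. Zhang \cite{Z} carried the result over to forward-backward systems. This paper asks when the two conditions are needed and what can replace them.

We write $\mathbf S^n$ for the symmetric $n\times n$ matrices and $*$ for transposition. Constants $C$ may change from line to line. Fix $T>0$ and a nonempty closed set $U\subset\R^m$. An \emph{admissible control} on $[s,T]$ consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional $(\F_t)$-Brownian motion $W$, and a predictable $U$-valued process $u$ with $\E\int_s^T|u_t|^2dt<\infty$. For $(s,y)\in[0,T)\times\R^n$ the system is
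\begin{equation}
\left\{\begin{array}{l}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\\
dY_t=-f(t,X_t,Y_t,Z_t,u_t)\,dt+\langle Z_t,dW_t\rangle+dN_t,\\
X_s=y,\qquad Y_T=\Phi(X_T).
\end{array}\right.\tag{1.1}
\end{equation}
Here $Y$ is real valued, and $N$ is a square integrable martingale orthogonal to $W$, which is absent in the Brownian filtration. Throughout we make the assumptions of \cite{Z}:
\begin{enumerate}
\item[(H1)] $b$, $\sigma$ and $f$ are continuous.
\item[(H2)] $b$, $\sigma$, $f$ and $\Phi$ are Lipschitz with constant $L$ in all variables other than $t$.
\end{enumerate}
The cost is $J(s,y;u)=\E Y_s$. The value function $V(s,y)$ is its infimum over the controls for which $(\F_t)$ is the augmented filtration of $W-W_s$. We call a pair $(\bar X,\bar u)$ \emph{optimal} if it minimizes $J(s,y;\cdot)$ among all admissible controls. The H-J-B equation is
\begin{equation}
v_t+\inf_{u\in U}H(t,x,v,Dv,D^2v,u)=0\quad\text{in }[0,T)\times\R^n,\tag{1.2}
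\end{equation}
with terminal value $\Phi$, where
\[
H(t,x,r,q,\Theta,u)=\tfrac12\tr(\sigma\sigma^*\Theta)+\langle q,b\rangle+f(t,x,r,\sigma^*q,u)
\]
and $b,\sigma$ are evaluated at $(t,x,u)$.

We say that $(\bar X,\bar u)$ satisfies the \emph{verification condition} for $v$ if there is a measurable adapted process $(\bar p,\bar q,\bar\Theta)$ such that
\begin{gather}
(\bar p_t,\bar q_t,\bar\Theta_t)\in\Dp v(t,\bar X_t)\qquad dt\otimes P\text{-a.e.},\tag{1.3}\\
\E\int_s^T\big[\bar p_t+H(t,\bar X_t,v(t,\bar X_t),\bar q_t,\bar\Theta_t,\bar u_t)\big]dt\le0.\tag{1.4}
\end{gather}
The super-differential $\Dp v$ is recalled in Section 2. For the functions $v$ considered here the integrand is nonnegative (Lemma \ref{density}), so no integrability has to be assumed. The result we improve is the following.

\begin{theorem}[{\cite[Theorem 11]{Z}}]\label{old}
Let $v$ be the viscosity solution of (1.2), of linear growth and with terminal value $\Phi$. Suppose that, for some constants $C,C_0,k\ge0$,
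\begin{equation}
\begin{array}{rl}
\mathrm{(i)}& v(t+h,x)-v(t,x)\le C(1+|x|^k)h\quad\text{for }0\le t\le t+h\le T,\\
\mathrm{(ii)}& v(t,\cdot)-C_0|\cdot|^2\text{ is concave for every }t.
\end{array}\tag{1.5}
\end{equation}
Let (1.3) and (1.4) hold with a square integrable triple, given by the derivatives of one $C^{1,2}$ function touching $v$ from above along $\bar X$. Then $(\bar X,\bar u)$ is optimal.
\end{theorem}

The growth of $v$ and the contact along $\bar X$ are implicit in \cite{Z}.

\begin{remark}\label{abs}
One cannot simply delete (1.5). Take $n=d=1$, $U=[0,1]$, $b=f=0$, $\sigma=u$ and $\Phi(x)=|x|$. Then $V(t,x)=|x|$. The control $\bar u=1$ satisfies (1.3) and (1.4) with the triple $(0,\sgn\bar X_t,0)$, but it is not optimal. Its excess cost is an expected local time, which accumulates on a Lebesgue null set of times.
\end{remark}

Later versions for reflected systems \cite{LHW}, systems with jumps \cite{LLW,LW} and SPDEs \cite{SW} retain semiconcavity. Theorem 1.1 of the preprint \cite{CL} assumes only time regularity of $V$; Remark \ref{abs} shows that, as stated there, it needs a further hypothesis. Condition (i) holds locally on $[0,T)$ under assumptions that include Lipschitz dependence of the data on $t$ \cite{BHL}, which we do not require. For uncontrolled diffusion, Gozzi and Russo \cite{GR} treat strong solutions that are $C^1$ in $x$.

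Our results concern a pair satisfying the verification condition and its random \emph{exceptional set}
\[
\mathcal S=\{t\in[s,T):\ \Dp v(t,\bar X_t)=\emptyset\}.
\]
\begin{enumerate}
\item[1.] Let $v$ be any continuous subsolution of linear growth with terminal value $\Phi$. The pair is optimal if $\mathcal S$ is a.s.\ countable. For bounded $\bar u$ it is also optimal if, a.s., $v$ has an upper expansion of order $\rho$ at the exceptional points and $\mathcal S$ is null for the Hausdorff gauge
\[
\psi_\rho(h)=\log\log(1/h)\;\rho\Big(\frac{h}{\log\log(1/h)}\Big)
\]
(Theorem \ref{main}). This contains Theorem \ref{old}, because (1.5) makes $\mathcal S$ empty. For compact $U$ and $v=V$, the order $\rho(h)=\sqrt h$ is automatic (Corollary \ref{cor}).
\item[2.] Let $U$ be compact and $v=V$. With no extra condition on $\mathcal S$, condition (ii) alone suffices if the diffusion of $\bar X$ is uniformly nondegenerate. The equation itself may be degenerate. Neither (i) nor (ii) is needed if $\sigma\sigma^*$ does not depend on $u$ (Theorem \ref{ae}).
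\item[3.] For every modulus $\rho$ weaker than semiconcavity, the first result fails with any gauge that is $o(\psi_\rho)$, and the result for nondegenerate $\bar X$ fails if (ii) is relaxed to the modulus $\rho$ (Theorem \ref{sharp}).
\end{enumerate}
We do not settle whether (ii) alone suffices for every degenerate candidate.

The proofs rest on Peng's nonlinear Doob-Meyer decomposition \cite{P99}, in the form given in \cite{BPT}. Differentiating such a decomposition at almost every time is an idea also used for path-dependent PDEs \cite{RTZ}. Our task is to exclude its singular part. The passage from an iterated logarithm bound to Hausdorff measure is due to Rogers and Taylor \cite{RT}. The form of the gauge and the covering method come from work on zero sets and subordinators \cite{TW,FP}. Section 4 combines compensated compactness \cite{T} with the approximation and covering method of \cite{CP,AM}.

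Section 2 collects definitions and known results. Sections 3, 4 and 5 prove the three results above, and Section 6 treats feedback controls.

\section{Super-differentials, Viscosity Solutions, and Hausdorff Gauges}

Let $v\in C([0,T]\times\R^n)$. Linear growth means $|v(t,x)|\le C(1+|x|)$.

\begin{definition}
For $t<T$, the set $\Dp v(t,x)$ consists of the $(p,q,\Theta)\in\R\times\R^n\times\mathbf S^n$ such that, as $h\downarrow0$ and $z\to0$,
\[
v(t+h,x+z)\le v(t,x)+ph+\langle q,z\rangle+\tfrac12\langle\Theta z,z\rangle+o(h+|z|^2).
\]
The function $v$ is a \emph{subsolution} (resp.\ \emph{supersolution}) of (1.2) if
\[
\varphi_t+\inf_{u\in U}H(t,x,v,D\varphi,D^2\varphi,u)\ge0\quad(\text{resp.}\le0)
\]
at each local maximum (resp.\ minimum) point of $v-\varphi$ with $t<T$, for all $\varphi\in C^{1,2}$. It is a \emph{viscosity solution} if it is both.
\end{definition}

Solutions in the one-sided sense of \cite{Z} are solutions in this sense. The next lemma is known \cite{P92,BL}.

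\begin{lemma}\label{value}
Let $U$ be compact. Then $V$ is a viscosity solution of (1.2) of linear growth, $V(T,\cdot)=\Phi$, and
\begin{equation}
|V(t,x)-V(t',x')|\le C\big(|x-x'|+(1+|x|)|t-t'|^{1/2}\big).\tag{2.1}
\end{equation}
A subsolution of polynomial growth with $v(T,\cdot)\le\Phi$ satisfies $v\le V$. The reverse statement holds for supersolutions.
\end{lemma}

Fix an admissible pair. For stopping times $\tau\le\theta\le T$ and $\xi\in L^2(\F_\theta)$, let $\mathcal E_{\tau,\theta}[\xi]$ be the value at $\tau$ of the backward equation in (1.1) with terminal value $\xi$ at $\theta$. We use existence, uniqueness, comparison and $L^2$ stability for Lipschitz BSDEs in general filtrations; see \cite[Section 3]{BPT}. After a change of sign, \cite[Proposition 3.1]{BPT} gives the following.

\begin{lemma}\label{DM}
Let $R$ be adapted and c\`adl\`ag, with $\E\sup_t|R_t|^2<\infty$ and $R_\tau\le\mathcal E_{\tau,\theta}[R_\theta]$ for all stopping times $\tau\le\theta\le T$. Then
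\begin{equation}
dR_t=-f(t,X_t,R_t,\zeta_t,u_t)\,dt+\langle\zeta_t,dW_t\rangle+dM_t+dK_t.\tag{2.2}
\end{equation}
Here $\zeta\in L^2(dt\otimes P)$ is predictable, $M$ is a square integrable martingale orthogonal to $W$, and $K$ is predictable, c\`adl\`ag and nondecreasing, with $M_s=K_s=0$ and $\E K_T^2<\infty$.
\end{lemma}

\begin{definition}
A \emph{modulus} is a function $\rho:(0,\infty)\to(0,\infty)$ such that $\rho(h)/\sqrt h$ is nondecreasing and $\rho(h)/h$ is nonincreasing. Its \emph{gauge} is
\[
\psi_\rho(h)=\ell(h)\,\rho\big(h/\ell(h)\big),\qquad \ell(h)=\log\log(1/h),\quad 0<h\le e^{-e}.
\]
We put $\rho(0)=\psi_\rho(0)=0$. The set $\Gamma_\rho(v)$ of points with an \emph{upper expansion of order $\rho$} consists of the $(t,x)$, $t<T$, for which there are $q\in\R^n$ and $C<\infty$ with
\begin{equation}
v(t+h,x+z)\le v(t,x)+\langle q,z\rangle+C\rho(h+|z|^2)\tag{2.3}
\end{equation}
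for all small $h\ge0$ and $z$. No uniformity in $(t,x)$ is required.
\end{definition}

For example, $\rho(h)=h^\beta$ with $\frac12\le\beta\le1$ has the gauge $h^\beta\ell(h)^{1-\beta}$. A modulus is continuous and increasing, and
\begin{equation}
\rho(h+r)\le(1+r/h)\rho(h),\qquad h\rho(1)\le\rho(h)\ \text{ if }h\le1.\tag{2.4}
\end{equation}
Since $h\ell(h)$ and $h/\ell(h)$ increase, $\psi_\rho$ is nondecreasing and $\psi_\rho(h)/h$ is nonincreasing. As usual, $\Hs^\psi(B)$ is the limit as $\delta\downarrow0$ of $\inf\sum_i\psi(|I_i|)$, taken over countable covers of $B$ by compact intervals of length at most $\delta$.

\begin{remark}\label{closed}
Let $v$ have linear growth. Then (2.3) extends, with a larger constant, to all $h\in[0,T-t]$ and $z\in\R^n$, because $\rho(r)/\sqrt r$ is nondecreasing. Let $\Gamma^j$ be the set of $(t,x)\in[0,T]\times\R^n$ at which this global inequality holds with $C=j$ and some $|q|\le j$. These sets increase, are closed by continuity of $v$, and satisfy $\Gamma_\rho(v)=\{t<T\}\cap\bigcup_j\Gamma^j$. For $\rho(h)=h$, the measure $\Hs^{\psi_\rho}$ is Lebesgue measure and $\Gamma_\rho(v)=\{\Dp v\ne\emptyset\}$. In particular $\mathcal S$ is a Borel set for each path.
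\end{remark}

\section{Stochastic Verification Theorem without Semiconcavity}

In this section $v$ is a continuous subsolution of linear growth, $(X,u)$ is an admissible pair, and $R_t=v(t,X_t)$. We write $b_t,\sigma_t$ for the coefficients along the pair. Four lemmas precede the theorem.

\begin{lemma}\label{dec}
For $s\le t\le t'\le T$,
\begin{equation}
R_t\le\mathcal E_{t,t'}[R_{t'}].\tag{3.1}
\end{equation}
Moreover, $R$ has the decomposition (2.2) with continuous $M$ and $K$.
\end{lemma}

\begin{proof}
First let $u$ equal a constant $a$ on $(t,t']$. For large $k$ the functions $\Phi_k(x)=\sup_{x'}\{v(t',x')-k|x-x'|\}$ are Lipschitz, and they decrease to $v(t',\cdot)$. Let $V_k$ be the value function for the control set $\{a\}$, the horizon $t'$ and the terminal cost $\Phi_k$. Since $v$ is a subsolution for this problem, Lemma \ref{value} gives
\[
R_t\le V_k(t,X_t)=\mathcal E_{t,t'}[\Phi_k(X_{t'})].
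\]
The equality holds in any filtration. Indeed, the solution from a deterministic point is adapted to the increments of $W$ and has $N=0$, and random initial points follow by pasting and stability. Letting $k\to\infty$ gives (3.1).

By pasting, comparison and iteration, (3.1) extends to controls $\sum_i\xi_i1_{(t_i,t_{i+1}]}$, where $\xi_i$ is $\F_{t_i}$-measurable and takes finitely many values in $U$. Any control is an $L^2(dt\otimes P)$ limit of such controls. The states then converge in $L^2$, and so do the values of $v$, by continuity and linear growth. Stability gives (3.1) in general.

Next let $\theta$ be a stopping time with values in a grid $s=t_0<\dots<t_l=T$, and put $y_t=\mathcal E_{t\wedge\theta,\theta}[R_\theta]$. We show $y_t\ge R_{t\wedge\theta}$ by backward induction over the intervals $[t_i,t_{i+1}]$. On $\{\theta\le t_i\}$ there is equality. On the complementary event, which lies in $\F_{t_i}$,
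\[
y_t=\mathcal E_{t,t_{i+1}}[y_{t_{i+1}}]\ge\mathcal E_{t,t_{i+1}}[R_{t_{i+1}}]\ge R_t.
\]
A general $\theta$ is approximated from above, using stability and the continuity of $R$. By right continuity the inequality holds for all $t$ simultaneously, hence at stopping times. Thus Lemma \ref{DM} applies.

Finally $\Delta K=-\Delta M$, because $R$ is continuous. At a predictable time $\tau$ this gives $\Delta K_\tau=-\E[\Delta M_\tau|\F_{\tau-}]=0$. So the predictable process $K$ is continuous, and so is $M$.
\end{proof}

Put $F_t=f(t,X_t,R_t,\zeta_t,u_t)$, and let $k_t$ be a progressively measurable density of the absolutely continuous part of $dK$.

\begin{lemma}\label{density}
Let $(p,q,\Theta)$ be measurable and adapted, with values in $\Dp v(t,X_t)$ for $dt\otimes P$-a.e.\ $(t,\omega)$. Then, $dt\otimes P$-a.e.,
\begin{equation}
\zeta_t=\sigma_t^*q_t,\qquad 0\le k_t\le p_t+H(t,X_t,R_t,q_t,\Theta_t,u_t).\tag{3.2}
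\end{equation}
Consequently, if $v(T,\cdot)=\Phi$, the verification condition holds and $K$ is a.s.\ absolutely continuous, then $J(s,y;u)=v(s,y)$ and the pair is optimal.
\end{lemma}

\begin{proof}
Fix $t<T$ at which the inclusion holds a.s.\ and
\[
\frac1h\,\E\int_t^{t+h}\big(|b_r-b_t|^2+|\sigma_r-\sigma_t|^2+|\zeta_r-\zeta_t|^2+|F_r-F_t|+|k_r-k_t|\big)dr\to0,
\]
with the values at $t$ having the corresponding moments. Almost every $t$ qualifies, by Lebesgue's theorem for vector-valued functions. Let $\Delta$ now denote increments over $[t,t+h]$. Then $\Delta X=\sigma_t\Delta W+o(\sqrt h)$ in $L^2$. Hence $|\Delta X|^2/h$ is uniformly integrable along any sequence $h\downarrow0$.

Let $\eta(\delta)$ be the supremum of
\[
\frac{\big[v(t+h,X_t+z)-R_t-p_th-\langle q_t,z\rangle-\frac12\langle\Theta_tz,z\rangle\big]^+}{h+|z|^2}
\]
over $0<h+|z|^2\le\delta$, $0\le h\le T-t$. It is $\F_t$-measurable and $\eta(0+)=0$. By linear growth, $\sup_\delta\eta(\delta)<\infty$. Let $\Omega'\in\F_t$ be any event on which $p_t,q_t,\Theta_t$ and $\sup\eta$ are bounded. Uniform integrability gives
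\[
\E\big[1_{\Omega'}(h+|\Delta X|^2)\,\eta(h+|\Delta X|^2)\big]=o(h).
\]
Since $\Delta K\ge\int_t^{t+h}k_rdr$, we obtain on $\Omega'$, up to a term that is $o(h)$ in $L^1$,
\begin{equation}
h(k_t-F_t)+\int_t^{t+h}\langle\zeta_r,dW_r\rangle+\Delta M
\le p_th+\langle q_t,\Delta X\rangle+\tfrac12\langle\Theta_t\Delta X,\Delta X\rangle.\tag{3.3}
\end{equation}
Integrate over $\Omega'$, divide by $h$ and let $h\downarrow0$. As $\Omega'$ is arbitrary,
\[
k_t\le p_t+\langle q_t,b_t\rangle+\tfrac12\tr(\sigma_t\sigma_t^*\Theta_t)+F_t.
\]

To identify $\zeta_t$, multiply (3.3) by the nonnegative weight $1\pm\sgn\Delta W^i$ before integrating. This weight is $1$ plus a stochastic integral with respect to $W$ over $[t,t+h]$, so the term $\Delta M$ contributes zero. The terms of order $\sqrt h$ give
\[
\pm\sqrt{2h/\pi}\;\E\big[1_{\Omega'}(\zeta_t-\sigma_t^*q_t)^i\big]\le o(\sqrt h).
\]
Thus $\zeta_t=\sigma_t^*q_t$, and (3.2) follows.

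Under the additional assumptions, (1.4) and (3.2) force $k=0$, hence $K=0$. Then $(R,\zeta,M)$ solves the backward equation in (1.1), so $J(s,y;u)=v(s,y)$. By (3.1) with $t=s$ and $t'=T$, every admissible control has cost at least $v(s,y)$.
\end{proof}

It remains to control the singular part of $dK$. To allow unbounded controls we use the clock
\[
A_t=t-s+\int_s^{t\wedge T}|u_r|^2dr,\qquad t\ge s.
\]
Define $t\oplus h$ by $A_{t\oplus h}=A_t+h$, so that $t\oplus h\le t+h$. The filtration and all other processes are frozen after $T$.

\begin{lemma}\label{lil}
Let $\rho$ be a modulus and $\hat K$ a continuous adapted nondecreasing process with $\hat K_s=0$. Suppose that, for a constant $c>0$,
\begin{equation}
\E[\hat K_{\tau\oplus h}-\hat K_\tau\,|\,\F_\tau]\le c\rho(h)\tag{3.4}
\end{equation}
for all bounded stopping times $\tau$ and all $0<h\le1$. Then, almost surely, $d\hat K(B)\le8c\,\Hs^{\psi_\rho}(A(B))$ for all Borel sets $B\subset[s,T]$.
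\end{lemma}

\begin{proof}
We begin with Khas'minskii's moment argument. For a stopping time $\theta$ between $\tau$ and $\tau\oplus h$,
\[
(\hat K_{\tau\oplus h}-\hat K_\theta)^j=j\int_\theta^{\tau\oplus h}(\hat K_{\tau\oplus h}-\hat K_r)^{j-1}d\hat K_r.
\]
Replace the integrand by its optional projection and use induction. Since $\tau\oplus h\le\theta\oplus h$, the $\F_\theta$-conditional expectation is at most $j!\,(c\rho(h))^j$. Therefore
\[
\E\Big[\exp\Big(\frac{\hat K_{\tau\oplus h}-\hat K_\tau}{2c\rho(h)}\Big)\Big|\F_\tau\Big]\le2.
\]
Apply this to $\lceil\ell(h)\rceil$ consecutive steps of clock length $h/\ell(h)$. Markov's inequality gives
\[
P\big(\hat K_{\tau\oplus h}-\hat K_\tau>4c\psi_\rho(h)\big)\le2^{\ell(h)+1}e^{-2\ell(h)}=2\big(\log(1/h)\big)^{-(2-\log2)}.
\]
This is summable along $h=2^{-j}$. For $i\ge16$ consider the increasing random closed sets
\[
B_i=\{t\in[s,T]:\ \hat K_{t\oplus h}-\hat K_t\le8c\psi_\rho(h)\text{ for all }0<h\le1/i\}.
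\]
The Borel-Cantelli lemma and $\psi_\rho(2h)\le2\psi_\rho(h)$ show that every stopping time $\tau\le T$ lies a.s.\ in $\bigcup_iB_i$. Apply this to $\tau_a=\inf\{t:\hat K_t>a\}\wedge T$. By Fubini's theorem and the formula $\int g\,d\hat K=\int_0^{\hat K_T}g(\tau_a)\,da$, the measure $d\hat K$ is a.s.\ carried by $\bigcup_iB_i$.

Fix such a path. Let $I$ be a compact interval of length at most $1/i$. If $B_i\cap A^{-1}(I)$ is nonempty and $t$ is its first point, then
\[
d\hat K\big(B_i\cap A^{-1}(I)\big)\le\hat K_{t\oplus|I|}-\hat K_t\le8c\psi_\rho(|I|).
\]
Summing over covers of $A(B)$ gives $d\hat K(B\cap B_i)\le8c\Hs^{\psi_\rho}(A(B))$. Let $i\to\infty$.
\end{proof}

\begin{lemma}\label{carry}
Let $\rho$ be a modulus. Almost surely, $dK(B)=0$ for every Borel set $B\subset\{t:(t,X_t)\in\Gamma_\rho(v)\}$ with $\Hs^{\psi_\rho}(A(B))=0$.
\end{lemma}

\begin{proof}
Write $F_t=f^0_t+\langle\gamma_t,\zeta_t\rangle$, where $f^0_t=f(t,X_t,R_t,0,u_t)$ and $\gamma$ is predictable with $|\gamma|\le L$. Let $\tilde P\sim P$ be the Girsanov measure under which $\tilde W=W-\int\gamma\,dt$ is a Brownian motion. Then
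\[
dR=-f^0dt+\langle\zeta,d\tilde W\rangle+dM+dK,\qquad dX=(b+\sigma\gamma)\,dt+\sigma\,d\tilde W.
\]
By orthogonality $M$ is a local $\tilde P$-martingale. Both martingale terms of $R$ are true $\tilde P$-martingales, since their suprema and $d\tilde P/dP$ belong to $L^2(P)$.

For $j>|y|$ take $\Gamma^j$ from Remark \ref{closed} and set
\[
T_j=\inf\{t:|X_t|\ge j\}\wedge T,\qquad K^j_t=\int_s^{t\wedge T_j}1_{\Gamma^j}(r,X_r)\,dK_r.
\]
We check (3.4) for $K^j$ under $\tilde P$. Given $\tau$ and $h\le1$, let $\tau'$ be the first $t\ge\tau$ at which $t\ge T_j$ or $(t,X_t)\in\Gamma^j$. Put $\theta=(\tau'\oplus h)\wedge T_j$. Then
\[
K^j_{\tau\oplus h}-K^j_\tau\le1_{\{\tau'<T_j\}}(K_\theta-K_{\tau'}).
\]
Work on $\{\tau'<T_j\}$, where $(\tau',X_{\tau'})\in\Gamma^j$. Write $\E'$ for conditional $\tilde P$-expectation given $\F_{\tau'}$, and put $\xi=X_\theta-X_{\tau'}$. By (H1) and (H2),
\[
\int_{\tau'}^\theta\big(|b+\sigma\gamma|+|\sigma|^2+|f^0|\big)dr\le C_j(A_\theta-A_{\tau'})\le C_jh.
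\]
Hence $|\E'\xi|+\E'|\xi|^2\le C_jh$. Integrate the inequality defining $\Gamma^j$ against the conditional law of $(\theta-\tau',\xi)$; this needs no measurable choice of $q$. With (2.4) we get
\[
\E'[K_\theta-K_{\tau'}]\le j|\E'\xi|+j\,\E'\rho(h+|\xi|^2)+C_jh\le c_j\rho(h).
\]
So Lemma \ref{lil} applies to each $K^j$. Almost surely, $dK^j(B)=0$ for all $j$ and all $B$ as in the statement. Since $T_j=T$ for large $j$ and the sets $\Gamma^j$ exhaust $\Gamma_\rho(v)$, we have $dK^j(B)\uparrow dK(B)$.
\end{proof}

We can now state the first main result.

\begin{theorem}[Verification Theorem]\label{main}
Assume (H1) and (H2). Let $v$ be a continuous subsolution of (1.2) of linear growth, with $v(T,\cdot)=\Phi$. Then $v(s,y)\le J(s,y;u)$ for every admissible control. Let $(\bar X,\bar u)$ satisfy (1.3), (1.4) and one of the following conditions.
\begin{enumerate}
\item[(a)] The exceptional set $\mathcal S$ is a.s.\ at most countable.
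\item[(b)] The control $\bar u$ is bounded, and there is a modulus $\rho$ such that, a.s.,
\[
\Hs^{\psi_\rho}(\mathcal S)=0\quad\text{and}\quad(t,\bar X_t)\in\Gamma_\rho(v)\ \text{ for all }t\in\mathcal S.
\]
\end{enumerate}
Then $J(s,y;\bar u)=v(s,y)$, and $(\bar X,\bar u)$ is optimal.
\end{theorem}

\begin{proof}
The lower bound follows from (3.1). By Lemma \ref{density} it suffices to show that the process $K$ of the pair $(\bar X,\bar u)$ is absolutely continuous.

Apply Lemma \ref{carry} with the modulus $h\mapsto h$. The clock $A$ is absolutely continuous, so it maps Lebesgue null sets to null sets. Hence, a.s., $dK(B\setminus\mathcal S)=0$ for all Lebesgue null Borel sets $B\subset[s,T)$.

It remains to see that $dK(\mathcal S)=0$. In case (a) this holds because $K$ is continuous. In case (b) the clock is Lipschitz. Since $\psi_\rho(Ch)\le C\psi_\rho(h)$ for $C\ge1$, we have $\Hs^{\psi_\rho}(A(\mathcal S))=0$, and Lemma \ref{carry} applies again.
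\end{proof}

\begin{corollary}\label{cor}
Let $U$ be compact, and let $v$ be a viscosity solution of (1.2) of polynomial growth with terminal value $\Phi$. A pair satisfying (1.3) and (1.4) is optimal if
\[
\Hs^{\psi_0}(\mathcal S)=0\ \text{ a.s.},\qquad\text{where }\psi_0(h)=\sqrt{h\log\log(1/h)}.
\]
This holds in particular if $\mathcal S$ has Hausdorff dimension less than $\frac12$ a.s.
\end{corollary}

\begin{proof}
Lemma \ref{value} gives $v=V$. By (2.1), inequality (2.3) holds everywhere with $q=0$ and $\rho(h)=\sqrt h$.
\end{proof}

\begin{remark}
Under (1.5), inequality (2.3) holds everywhere with $\rho(h)=h$: use (i) for the time increment and (ii) for the space increment. Then $\mathcal S$ is empty, so Theorem \ref{old} follows from case (a), without its test function or its integrability assumption.

Uncountable exceptional sets do occur along optimal pairs. Let $\chi\in C^1[0,T]$ be nonnegative, with a Cantor set of dimension less than $\frac34$ as its zero set. Take $n=d=1$, $U=[0,1]$, $b=0$, $\sigma=u$, and
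\[
v(t,x)=\int_0^{|x|}\min\{1,(\sqrt r-\chi(t))^+\}\,dr,\qquad f=-v_t,\qquad\Phi=v(T,\cdot).
\]
Then (H1) and (H2) hold, and $v$ is a subsolution because it is convex in $x$. For $\bar u=0$ and $\bar X=0$ we have $\mathcal S=\{t\in[s,T):\chi(t)=0\}$, and the zero triple satisfies (1.3) and (1.4). Since $0\le v\le\frac23|x|^{3/2}$, case (b) applies with $\rho(h)=h^{3/4}$.
\end{remark}

\section{Stochastic Verification Theorem without Time Regularity}

We now look for situations in which (1.3) and (1.4) suffice with no extra condition on $\mathcal S$. The main step is a regularity result, which needs only one nondegenerate control and only continuity of the data in time.

\begin{lemma}\label{reg}
Let $U$ be compact and let $V$ satisfy (1.5)(ii). Let $\mathcal O$ be the open set of $(t,x)\in(0,T)\times\R^n$ at which $\sigma\sigma^*(t,x,u)$ is invertible for at least one $u\in U$. Then $V_t,D^2V\in L^p_{\rm loc}(\mathcal O)$ for every $p<\infty$.
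\end{lemma}

\begin{proof}
In this proof $z=(t,x)$, $Q_r(z)=(t-r^2,t+r^2)\times B_r(x)$, $Q_r=Q_r(0)$, and $(g)_Q$ is the mean of $g$ over $Q$. Fix $z^*\in\mathcal O$. Choose $u_0\in U$, $r_0>0$ and $0<\lambda<\Lambda$ such that, in a neighborhood of the closure of $Q^*=Q_{3r_0}(z^*)\Subset\mathcal O$,
\[
\sigma\sigma^*(\cdot,u_0)\ge2\lambda I,\qquad\sigma\sigma^*(\cdot,u)\le2\Lambda I\ \text{ for all }u.
\]
Put $G(z,\Theta)=\max_u\{-\frac12\tr(\sigma\sigma^*(z,u)\Theta)\}$. Since $V$ is Lipschitz in $x$, we have $|V_t-G(z,D^2V)|\le C$ on $Q^*$ in the viscosity sense.

\emph{Step 1: an $L^2$ estimate.} We claim that, as distributions on $Q^*$,
\begin{equation}
-\lambda\Delta V-C\le V_t\le-\Lambda\Delta V+C.\tag{4.1}
\end{equation}
A test function touching $V$ from below has $D^2\varphi\le2C_0I$, so that $G(z,D^2\varphi)\le\Lambda\tr(2C_0I-D^2\varphi)$. This gives the upper bound in the viscosity sense. For the heat operator, that implies the distributional bound.

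For the lower bound use (3.1) on $[t,t+h]$, with the constant control $u_0$ and $X_t=x$. Let $(Y',Z')$ solve the corresponding BSDE. The $L^2$ estimate for $Y'-V(t+h,x)$ gives $\E\sup|Y'-V(t+h,x)|^2+\E\int_t^{t+h}|Z'|^2dr\le Ch$. So the generator contributes at most $Ch$, and
\[
V(t,x)\le\E V(t+h,X_{t+h})+Ch.
\]
Up to an error $O(h)$ in $L^1$, the increment $X_{t+h}-x$ equals $\int_t^{t+h}\sigma(r,x,u_0)\,dW_r$. In law this integral is $\sqrt{2\lambda h}\,\xi$, with $\xi$ standard normal, plus an independent centered vector of variance $O(h)$. Semiconcavity and Jensen's inequality yield
\[
V(t,x)\le\E V(t+h,x+\sqrt{2\lambda h}\,\xi)+Ch.
\]
Integrate against a nonnegative test function, divide by $h$ and let $h\downarrow0$. This proves (4.1).

Since $\lambda<\Lambda$, we can choose $C_1\ge C_0$ and $C_2$ so that $w=V-C_1|x|^2+C_2t$ satisfies
\begin{equation}
w\text{ is concave in }x,\qquad0\le-\lambda\Delta w\le w_t\le-\Lambda\Delta w.\tag{4.2}
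\end{equation}
These properties survive mollification. For a smooth function satisfying them and a cutoff $\chi(x)$,
\[
\iint\chi^2w_t^2\le-\Lambda\iint\chi^2w_t\Delta w
=\frac\Lambda2\Big[\int\chi^2|Dw|^2dx\Big]_{t_1}^{t_2}+2\Lambda\iint\chi w_t\langle D\chi,Dw\rangle.
\]
Concavity bounds $Dw$ locally in terms of $\sup|w|$, and $|D^2w|\le w_t/\lambda$. Hence every continuous function satisfying (4.2) has interior $L^2$ bounds for $w_t$ and $D^2w$ in terms of $\sup|w|$.

A function concave in $x$ and monotone in $t$ has a second order parabolic Taylor expansion almost everywhere. Its coefficients are the densities of the distributional derivatives \cite[Appendix 2]{K87}. Thus
\begin{equation}
|w_t-G(z,D^2w)|\le C\quad\text{on }Q^*,\tag{4.3}
\end{equation}
both in the viscosity sense and almost everywhere.

\emph{Step 2: a blow-up estimate.} We show that there is $C_*=C_*(n,\lambda)\ge1$ with the following property. For each $\delta>0$ there is an integer $k_0\ge5$ such that, whenever $z\in Q_{2r_0}(z^*)$, $k_0r\le r_0$ and $\mu\ge k_0$,
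\begin{equation}
\sup_{r\le r'\le k_0r}(w_t)_{Q_{r'}(z)}\le\mu
\quad\Longrightarrow\quad
\big((w_t-C_*\mu)^+\big)_{Q_{5r}(z)}\le\delta\mu.\tag{4.4}
\end{equation}
Otherwise, for some $\delta$, there are counterexamples $z_k=(t_k,x_k)$, $r_k$, $\mu_k$ for every $k_0=k$. We may assume $z_k\to\bar z$. On $Q_k$ define
\[
w_k(t,x)=\frac{w(t_k+r_k^2t,\,x_k+r_kx)}{\mu_kr_k^2}-l_k(x),
\]
where $l_k$ is affine and makes the means of $w_k$ and $Dw_k$ over $Q_1$ vanish. These functions satisfy (4.2), and $(\partial_tw_k)_{Q_r}\le1$ for $1\le r\le k$.

The parabolic Poincar\'e inequality reads $(|g-l|)_{Q_r}\le Cr^2(|g_t|+|D^2g|)_{Q_r}$, where the affine function $l(x)$ matches the means of $g$ and $Dg$. Summing over dyadic radii gives $(|w_k|)_{Q_r}\le Cr^2$ for $1\le r\le k$. Choose a time in $(-r^2,-r^2/4)$ and a time in $(r^2/4,r^2)$ at which the spatial mean of $|w_k|$ is at most $Cr^2$. By concavity, $|w_k|\le Cr^2$ on $B_{r/2}$ at these two times. By monotonicity in $t$, the bound holds on all of $Q_{r/2}$. These constants depend only on $n$ and $\lambda$.

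By Step 1, $\partial_tw_k$ and $D^2w_k$ are bounded in $L^2_{\rm loc}$. Together with the local Lipschitz bounds in $x$, this gives equicontinuity. Along a subsequence, $w_k\to\bar w$ locally uniformly on $\R^{1+n}$, where $\bar w$ satisfies (4.2) and
\begin{equation}
|\bar w(t,x)|\le C_*(1+|t|+|x|^2).\tag{4.5}
\end{equation}
This bound fixes $C_*$. Put $\bar G=G(\bar z,\cdot)$. Since $r_k\to0$ and $\mu_k\to\infty$, (4.3) gives
\begin{equation}
\partial_tw_k-\bar G(D^2w_k)\to0\quad\text{in }L^2_{\rm loc}.\tag{4.6}
\end{equation}
By stability, $\bar w_t=\bar G(D^2\bar w)$ in the viscosity sense, and hence almost everywhere. We prove that $\bar w_t\le C_*$ and that $\partial_tw_k\to\bar w_t$ in $L^1_{\rm loc}$. This will contradict $((\partial_tw_k-C_*)^+)_{Q_5}>\delta$.

A viscosity solution of quadratic growth of the limit equation is the value function for its own terminal data \cite[Chapter 4]{Ph}. By Brownian scaling, for $t<t'$,
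\[
\bar w(t,x)=\inf_u\E\,\bar w\Big(t',\,x+\sqrt{t'-t}\int_0^1\sigma(\bar z,u_r)\,dW_r\Big).
\]
The right side is an infimum of concave functions of $\sqrt{t'-t}$. So, for $t'>0$, $\bar w(t,x)$ is concave in the variable $2\sqrt{t'}(\sqrt{t'}-\sqrt{t'-t})$. This variable tends to $t$ as $t'\to\infty$. Hence $\bar w(\cdot,x)$ is concave on $\R$, and (4.5) gives $\bar w_t\le C_*$.

For the strong convergence, let $(\nu_z)$ be the Young measure generated by a subsequence of $D^2w_k$; see \cite[Section 3]{Mu}. It is carried by the nonpositive matrices and has barycenter $D^2\bar w$. By (4.6),
\[
\int\bar G\,d\nu_z=\bar w_t(z)=\bar G(D^2\bar w(z))\quad\text{a.e.}
\]
For such $z$, let $a=\frac12\sigma\sigma^*(\bar z,u)$ attain the maximum defining $\bar G(D^2\bar w(z))$. We have $\bar G(\Theta)\ge-\tr(a\Theta)$, and both sides have the same $\nu_z$-integral. Thus
\begin{equation}
\bar G(\Theta)=-\tr(a\Theta)\quad\text{for }\nu_z\text{-a.e. }\Theta.\tag{4.7}
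\end{equation}
Concavity gives $Dw_k\to D\bar w$ in $L^2_{\rm loc}$. The identity
\[
2g_t\,\partial_{ij}g=\partial_i(g_t\,\partial_jg)+\partial_j(g_t\,\partial_ig)-\partial_t(\partial_ig\,\partial_jg),
\]
applied to $g=w_k$ and $g=\bar w$, then shows that $\partial_tw_k\,D^2w_k\to\bar w_tD^2\bar w$ in distributions. By (4.6), $\bar G(D^2w_k)D^2w_k$ has the same limit. The matrix $-\bar G(\Theta)\Theta$ is nonnegative when $\Theta\le0$. Lower semicontinuity for Young measures therefore gives, as quadratic forms,
\[
\int-\bar G(\Theta)\Theta\,d\nu_z(\Theta)\le-\bar w_t(z)D^2\bar w(z)\quad\text{a.e.}
\]
Take the trace against $a$ and use (4.7). The result is $\int\bar G^2d\nu_z\le(\int\bar G\,d\nu_z)^2$, so $\bar G$ is constant $\nu_z$-a.e. Hence $\bar G(D^2w_k)\to\bar w_t$ locally in measure. With (4.6) and the $L^2$ bound, $\partial_tw_k\to\bar w_t$ in $L^1_{\rm loc}$. This proves (4.4).

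\emph{Step 3: covering.} Let $g=w_t\ge0$ and $p>1$. Put $\beta=\max\{4C_*,2^{n+2}\}$, and choose $\delta$ so that $\vartheta=4\cdot5^{n+2}\delta$ satisfies $\vartheta\beta^{p-1}<1$. Take $k_0$ from Step 2. For $j\ge0$ set
\[
\mu_j=\mu_0\beta^j,\qquad d_j=2^{-j-1}r_0,\qquad S_j=Q_{r_0+2d_j}(z^*)\cap\{g>\mu_j/2\}.
\]
Since $g$ is integrable on $Q_{2r_0}(z^*)$ and $\beta\ge2^{n+2}$, we can fix $\mu_0\ge k_0$ so large that $(g)_{Q_r(z)}<\mu_j$ whenever $j\ge0$, $z\in S_{j+1}$ and $d_j/k_0\le r\le d_j$.

On $S_{j+1}$ we have $g>2C_*\mu_j$. So each Lebesgue point $z\in S_{j+1}$ has a largest radius $r<d_j/k_0$ with $(g)_{Q_r(z)}=\mu_j$, and (4.4) applies to this radius. By Vitali's lemma there are disjoint such cylinders $Q^i$ whose fivefold enlargements cover almost all of $S_{j+1}$. From $(g)_{Q^i}=\mu_j$ we get $\mu_j|Q^i|\le2\int_{Q^i\cap S_j}g$. Therefore
\[
\int_{S_{j+1}}g\le2\int_{S_{j+1}}(g-C_*\mu_j)^+\le2\cdot5^{n+2}\delta\sum_i\mu_j|Q^i|\le\vartheta\int_{S_j}g.
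\]
It follows that $\int_{Q_{r_0}(z^*)}g^p\le C+\sum_j\mu_{j+1}^{p-1}\int_{S_j}g<\infty$. Finally $|D^2w|\le g/\lambda$.
\end{proof}

This leads to the second main result.

\begin{theorem}\label{ae}
Assume (H1) and (H2), and let $U$ be compact. Let $(\bar X,\bar u)$ satisfy (1.3) and (1.4) for $v=V$. Then the pair is optimal in each of the following cases.
\begin{enumerate}
\item[(a)] $V$ satisfies (1.5)(ii), and $\sigma\sigma^*(t,\bar X_t,\bar u_t)\ge\lambda I$ holds $dt\otimes P$-a.e.\ for a constant $\lambda>0$.
\item[(b)] $\sigma\sigma^*$ does not depend on $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{density} it suffices to show that $K$ is absolutely continuous.

(a) The set of $(t,x)$ at which $\sigma\sigma^*(t,x,u)\ge\lambda I$ for some $u$ is closed, since $U$ is compact. By continuity it contains the whole path $(t,\bar X_t)$ a.s. Fix $s<t_1<t_2<T$ and $j>|y|$. For $t\in[t_1,t_2]$, and before $|\bar X|$ reaches $j$, the path stays in a fixed compact subset of $\mathcal O$. Choose $\chi\in C_c^\infty(\mathcal O)$ equal to $1$ near this subset.

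By Lemma \ref{reg}, the continuous function $\chi V$ belongs to $W^{1,2}_{n+1}$. It\^o's formula holds for such functions along It\^o processes with bounded coefficients and uniformly nondegenerate diffusion \cite[Theorem 2.10.1]{K80}. So the finite variation part of $V(t,\bar X_t)$ is absolutely continuous on the interval considered, and hence so is $K$. Let $t_1\downarrow s$, $t_2\uparrow T$ and $j\to\infty$, and use the continuity of $K$.

(b) Let $L_V$ be the Lipschitz constant of $V$ in $x$. For $|q|\le L_V$, the oscillation of $H(t,x,r,q,\Theta,\cdot)$ over $U$ is at most a constant $C$, because the second order term does not depend on $u$. A test function touching $V$ from below has $|D\varphi|\le L_V$. The supersolution property therefore gives
\[
\varphi_t+H(t,x,V,D\varphi,D^2\varphi,u)\le C\quad\text{for every }u\in U.
\]
This says that $-V$ is a subsolution for the generator $\hat f(t,x,r,z,u)=C-f(t,x,-r,-z,u)$. Lemma \ref{dec} decomposes $-V(t,\bar X_t)$ with some $(\hat\zeta,\hat M,\hat K)$. Comparing martingale parts with (2.2) gives $\hat\zeta=-\zeta$. Comparing finite variation parts then gives $K_t+\hat K_t=C(t-s)$. Both processes are nondecreasing, so $K$ is Lipschitz.
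\end{proof}

\section{Sharpness of the Conditions}

One family of examples shows that neither the gauge in Theorem \ref{main}(b) nor the semiconcavity in Theorem \ref{ae}(a) can be relaxed. For $\rho(h)=\sqrt h$ it is the example of Remark \ref{abs}, and the finiteness of the Hausdorff measure is then due to Taylor and Wendel \cite{TW}.

\begin{theorem}\label{sharp}
Let $\rho$ be a modulus with $\rho(h)/h\to\infty$ as $h\downarrow0$. Take $n=d=1$, $U=[0,1]$, $b=f=0$ and $\sigma=u$. There is a convex Lipschitz function $\Phi$ such that:
\begin{enumerate}
\item[(a)] $V(t,x)=\Phi(x)$, and (2.3) holds at every point with one constant $C$;
\item[(b)] for every $(s,y)$, the control $\bar u=1$ satisfies (1.3) and (1.4) with a bounded triple, but is not optimal;
\item[(c)] its exceptional set satisfies $\Hs^{\psi_\rho}(\mathcal S)<\infty$ a.s. Hence $\Hs^\psi(\mathcal S)=0$ a.s.\ for every gauge $\psi=o(\psi_\rho)$.
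\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\rho(1)=1$ and $s=0$.

\emph{Step 1: the terminal cost.} Put $m(r)=\rho(r^2)/r$. Then $m$ is nondecreasing and $m(r)/r$ is nonincreasing. So the integers $\alpha_k=\lfloor\log_2(1/m(2^{-k}))\rfloor$ satisfy $\alpha_0=0$ and $\alpha_k-\alpha_{k-1}\in\{0,1\}$. Let $\nu$ be the law of
\[
\sum_{k\ge1}(\alpha_k-\alpha_{k-1})\,\varepsilon_k2^{-k},
\]
where the $\varepsilon_k$ are independent fair $\{0,1\}$ variables. Let $\mathcal C$ be the compact set of all such sums.

The $k$-th partial sum takes $2^{\alpha_k}$ values, all multiples of $2^{-k}$. Each has probability between $m(2^{-k})$ and $2m(2^{-k})$, and the remainder lies in $[0,2^{-k}]$. Choosing $2^{-k}\le r<2^{1-k}$ gives
\begin{equation}
\begin{array}{ll}
\nu([x-r,x+r])\le10\,m(r)&\text{for }x\in\R,\ r>0,\\
\nu([x-r,x+r])\ge\frac12m(r)&\text{for }x\in\mathcal C,\ 0<r\le1,
\end{array}\tag{5.1}
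\end{equation}
the upper bound being trivial for $r>1$. Also $|\mathcal C|\le2^{-k}/m(2^{-k})\to0$.

Define $\Phi(x)=\int|x-a|\,\nu(da)$ and $q(x)=\int\sgn(x-a)\,\nu(da)$. By (5.1),
\begin{equation}
\Phi(x+z)-\Phi(x)-q(x)z\le2|z|\,\nu([x-|z|,x+|z|])\le20\rho(z^2).\tag{5.2}
\end{equation}
Jensen's inequality and the control $u=0$ give $V=\Phi$. This proves (a).

For $\bar u=1$ the state $X$ is a Brownian motion, and $\Phi$ is locally affine off the null set $\mathcal C$. So $(0,q(X_t),0)$ satisfies (1.3) and (1.4), and $\mathcal S\subset\{t:X_t\in\mathcal C\}$. Since $\E|y-a+W_T|>|y-a|$ for every $a$, we have $J(0,y;\bar u)>\Phi(y)$. This proves (b).

\emph{Step 2: growth of the compensator.} Let $P_x$ be the law of $X$ started at $x$ and run for all time. The process $K_t=\Phi(X_t)-\Phi(X_0)-\int_0^tq(X_r)\,dW_r$ is a continuous nondecreasing additive functional. It is locally constant while $X\notin\mathcal C$.

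Let $\delta\le1$. By (5.2) and (2.4), $\E_xK_\delta\le40\rho(\delta)$ for all $x$. The moment argument of Lemma \ref{lil} then gives $\E_xK_\delta^2\le2(40\rho(\delta))^2$. For $x\in\mathcal C$, (5.1) gives a constant $c_0>0$ with
\begin{equation}
\E_xK_\delta=2\int\E(W_\delta-|x-a|)^+\,\nu(da)\ge c_0\rho(\delta).\tag{5.3}
\end{equation}
By the Paley-Zygmund inequality there is $\kappa\in(0,1/e]$ such that $P_x(K_\delta\ge\kappa\rho(\delta))\ge\kappa$ for all $x\in\mathcal C$ and $\delta\le1$. When $K$ first reaches a positive level, $X$ lies in $\mathcal C$. The strong Markov property therefore gives
\begin{equation}
P_x\big(K_{l\delta}\ge l\kappa\rho(\delta)\big)\ge\kappa^l,\qquad x\in\mathcal C,\quad l=1,2,\dots\tag{5.4}
\end{equation}

\emph{Step 3: many scales.} For a large integer $k$ put
\[
h_i=k^{-4(k+1-i)}\quad(0\le i\le k),\qquad l=\lfloor\gamma\log k\rfloor,\qquad\gamma=\frac1{2\log(1/\kappa)}.
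\]
Then $\kappa^l\ge k^{-1/2}$ and $\ell(h_i)\le2\log k$. Since $a\mapsto a\rho(h/a)$ is nondecreasing,
\[
\psi_\rho(h_i)\le2\log k\;\rho\Big(\frac{h_i}{2\log k}\Big)\le\frac{4l}\gamma\,\rho\Big(\frac{h_i}{2l}\Big).
\]
With $c_1=\kappa\gamma/4$, (5.4) gives $P_x(K_{h_i/2}\ge c_1\psi_\rho(h_i))\ge k^{-1/2}$ for $x\in\mathcal C$.

Let $\theta_i$ be the first return to $x$ after $h_{i-1}$. By the arcsine law, $P_x(\theta_i>h_i/2)\le2k^{-2}$. Let $D_i$ be the event that $\theta_j\le h_j/2$ and $K_{h_j}<c_1\psi_\rho(h_j)$ for all $1\le j\le i$. The strong Markov property at $\theta_i$ gives $P_x(D_i)\le(1-k^{-1/2})P_x(D_{i-1})$. Consequently, for $x\in\mathcal C$,
\begin{equation}
P_x\big(K_{h_i}<c_1\psi_\rho(h_i)\text{ for all }1\le i\le k\big)\le e^{-\sqrt k}+\frac2k\le\frac3k.\tag{5.5}
\end{equation}

\emph{Step 4: covering.} Consider the intervals $I_j=[jh_0,(j+1)h_0]$, $0\le j\le T/h_0$, during which $X$ visits $\mathcal C$. Let $\tau_j$ be the first visit in $I_j$. The intervals $(\tau_j,\tau_j+h_0)$ overlap at most twice. By (5.3), the expected number of visited intervals is at most $2\E K_{T+1}/(c_0\rho(h_0))$.

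Call a visited interval good if $K_{\tau_j+h_i}-K_{\tau_j}\ge c_1\psi_\rho(h_i)$ for some $1\le i\le k$. In that case cover $\mathcal S\cap I_j$ by $[\tau_j,\tau_j+h_i]$. A finite family of intervals has a subfamily with the same union and overlap at most two. So the good intervals contribute at most $2K_{T+1}/c_1$ to the sum defining $\Hs^{\psi_\rho}$.

Cover the other visited intervals by themselves. By (5.5) and $\psi_\rho(h_0)\le2\log k\,\rho(h_0)$, their expected contribution is $O(k^{-1}\log k)$. By Fatou's lemma its lower limit is zero a.s. All intervals used have length at most $k^{-4}$. Hence $\Hs^{\psi_\rho}(\mathcal S)\le2K_{T+1}/c_1<\infty$ a.s.
\end{proof}

\section{Optimal Feedback Controls}

Theorem 14 of \cite{Z} gives a feedback criterion without assuming (1.5), but deduces it from Theorem \ref{old}, which does assume (1.5). For compact $U$ our results close this gap. They also allow an exceptional set and a generator depending on $z$.

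\begin{definition}
A \emph{feedback control} is a Borel map $\mathbf u:[0,T]\times\R^n\to U$. A \emph{closed-loop pair} from $(s,y)$ is a weak solution $X$ of
\[
dX_t=b(t,X_t,\mathbf u(t,X_t))\,dt+\sigma(t,X_t,\mathbf u(t,X_t))\,dW_t,\qquad X_s=y,
\]
together with the control $u_t=\mathbf u(t,X_t)$.
\end{definition}

\begin{theorem}
Assume (H1) and (H2), and let $U$ be compact. Let $\mathbf u$ be a feedback control, $\Sigma\subset[0,T)\times\R^n$ a Borel set, and $p,q,\Theta$ Borel functions. Suppose that at every $(t,x)\notin\Sigma$ with $t<T$,
\[
(p,q,\Theta)\in\Dp V(t,x),\qquad p+H(t,x,V,q,\Theta,\mathbf u)\le0.
\]
Then every closed-loop pair with $\Hs^{\psi_0}(\{t:(t,X_t)\in\Sigma\})=0$ a.s.\ is optimal. In particular, if $\Sigma$ is empty, every closed-loop pair is optimal. In either case of Theorem \ref{ae}, it suffices that $\{t:(t,X_t)\in\Sigma\}$ be Lebesgue null a.s.
\end{theorem}

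\begin{proof}
An $\Hs^{\psi_0}$-null set is Lebesgue null. So under either hypothesis the process $(p,q,\Theta)(t,X_t)$ satisfies (1.3) and (1.4). Moreover $\mathcal S\subset\{t:(t,X_t)\in\Sigma\}$. Apply Corollary \ref{cor} or Theorem \ref{ae}.
\end{proof}

\begin{remark}
The theorem does not assert that a closed-loop pair exists, and it needs no uniqueness in law. The example of Remark \ref{abs}, with $\mathbf u=1$ and $\Sigma=[0,T)\times\{0\}$, shows that $\psi_0$ cannot be replaced here by any gauge that is $o(\psi_0)$.
\end{remark}

\end{document}
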